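# Agreement Is Learnability: Tight Bounds for Aligning on a Family of Values

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much communication Bayesian agents, human or AI, need in order to agree on a whole family of objectives. Known bounds for $\langle M,N,\varepsilon,\delta\rangle$-agreement grow with the numbers of objectives ($M$), agents ($N$) and states ($D$), which suggests that rich value systems are out of reach. We show that, with a common prior and a broadcast channel, one invariant of the family controls the cost however large these numbers are. For **every** family of yes/no objectives, the worst-case cost is $\Theta(d/(\delta\varepsilon^2))$ bits, where $d$ is the largest number of logically independent objectives in the family. For real-valued objectives, the disagreement left after $T$ bits is the Rademacher complexity of the dual class. This holds up to a universal constant when the speaking order is fixed in advance, and up to a polylogarithmic factor otherwise. Consequently, a family admits agreement with bounded communication exactly when it is PAC learnable. If an adversary picks the objective after reading the conversation, the exact condition becomes online learnability.

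## 1 Introduction

People care about many things, and an aligned AI system should assess all of them roughly as its principals do. Nayebi (2025) models this requirement as $\langle M,N,\varepsilon,\delta\rangle$-agreement: after a conversation, any two of $N$ agents should have $\varepsilon$-close expectations of each of $M$ objectives, except with probability $\delta$. His lower bounds grow linearly in $M$. He concludes that encoding "all human values" is intractable, and asks which small families of values should be used instead.

The objectives in those lower bounds live on separate state spaces. Real objectives, such as honesty, harm and cost, are different ways of scoring the *same* outcome, so a remark about one of them is informative about others. This leaves the main question open: **for which families of values is agreement possible with bounded communication, and what does it cost?**

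We answer it as follows.

1. **The rate of agreement is a Rademacher complexity** (Theorem 1). A family admits bounded-length agreement if and only if it is PAC learnable (Corollary 1).
2. **For every yes/no family the cost is $\Theta(d/(\delta\varepsilon^2))$** (Theorem 2), in the worst case over groups of agents. The constants are universal. A linear dependence on $d$ is necessary already for two agents.
3. **Agreement can withstand an adversarial choice of objective if and only if the family is online learnable** (Theorem 3).

For example, $O(\log D/(\delta\varepsilon^2))$ bits give agreement on each of the $2^D$ yes/no objectives over $D$ outcomes, for any number of agents. The usual analysis charges each message to a drop in the variance of the objective under discussion, and so pays for every objective separately. We instead show that persistent disagreement would let the true outcome fit a sequence of random signs.

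| Work | Objectives | Agents | Upper bound | Lower bound |
|---|---|---|---|---|
| Aaronson (2005) | 1 | 2 | $O(1/(\delta\varepsilon^2))$ bits | $\Omega(\log(1/\varepsilon))$ |
| Collina et al. (2025) | $M$ | 2 | $O(M/(\delta\varepsilon^2))$ vectors | |
| Nayebi (2025) | $M$ | $N$ | $O(MN^2D+M^3N^7/(\delta\varepsilon)^2)$ messages | see Remark 1 |
| **Theorem 2** | any yes/no family | worst case | $O(d/(\delta\varepsilon^2))$ bits | $\Omega(d/(\delta\varepsilon^2))$ |

*Table 1: Bounds for agreement. Always $d\le\min\{M,\log_2D\}$. Nayebi's upper bound is stated for different priors, a network, and one overall failure probability. Proposition 3 treats that last requirement.*

## 2 Related Work

Aaronson (2005) gave the first bounds for the agreement theorem of Aumann (1976) that do not depend on the size of the state space. We borrow his device of reporting whether one's expectation is above that of an outside observer. Collina et al. (2025) treat vectors and many agents under calibration assumptions. Their bounds for expectations grow with $M$ or $N$, although their bound for agreeing on an action is dimension-free. Bedaywi et al. (2026) study the different goal of reaching a good decision with little communication.

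Several of our tools come from other areas. Kremer, Nisan and Ron (1999) characterize one-way communication under product distributions by VC dimension. That result concerns computing a fixed function, whereas in agreement each message changes the beliefs that must be matched. Our greedy protocol resembles pinning arguments (Montanari 2008; Raghavendra and Tan 2012) and the Gaussian-width decompositions of Eldan (2018). Comparing martingales with random signs is standard in online learning (Rakhlin, Sridharan and Tewari 2015). Lemma 4 follows the cover-and-residual approach of smoothed online learning (Haghtalab, Roughgarden and Shetty 2021). Theorem 3 uses the correspondence between trees and orders (Hodges 1997; Alon et al. 2019; Jung, Kim and Tewari 2020), and is related to the good sets of Malliaris and Shelah (2014).

## 3 Agreement Framework for Families of Objectives

**Setup.** Let $Z$ be a set of outcomes and $\mathcal F$ a nonempty family of objectives $f:Z\to[0,1]$. Both $D=|Z|$ and $M=|\mathcal F|$ may be infinite. A *society* consists of $N\ge2$ agents and a finitely supported distribution $P$ on states $(z,x_1,\dots,x_N)$. Agent $i$ observes the signal $x_i$. Signals may be arbitrarily large and arbitrarily correlated. Nayebi's separate tasks are the case $Z=S_1\times\dots\times S_M$, with $f_j$ depending only on coordinate $j$.

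Agent $i$ has a prior $P^i$ with the same support as $P$ and $\|P^i-P\|_1\le\nu<1$. A common prior means $\nu=0$. Unmarked probabilities refer to $P$, which may be one agent's prior.

**Information flow.** At each step the transcript determines a speaker or ends the conversation. The speaker broadcasts one bit, whose distribution depends on her signal and the transcript. Public coins are allowed and belong to the transcript $\Gamma$. The *cost* is the largest possible number of bits. A protocol is *scheduled* if its list of speakers does not depend on the bits sent. Protocols may depend on the society. Agent $i$'s final belief about $f$ is
$$E^i_f=\mathbb E_{P^i}[f(z)\mid x_i,\Gamma].$$

**Agreement criterion.** Following Nayebi, the agents $\langle\varepsilon,\delta\rangle$-*agree on* $\mathcal F$ if
$$\Pr\big(|E^i_f-E^k_f|>\varepsilon\big)\le\delta\qquad\text{for all }i,k\in[N]\text{ and }f\in\mathcal F.\tag{1}$$
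One conversation must serve every pair and every objective. Let $\mathrm{Cost}(\mathcal F,\varepsilon,\delta)$ be the least $T$ such that every common-prior society, of any size, can achieve (1) at cost at most $T$.

The *mean disagreement* of a protocol is $\sup_{i,k,f}\mathbb E|E^i_f-E^k_f|$. Take its infimum over protocols of cost at most $T$, and then the supremum over societies. We call the result $\Delta_T(\mathcal F,\nu)$, or $\Delta^{\rm sch}_T(\mathcal F,\nu)$ if only scheduled protocols are allowed.

**Complexity of a family.** Objectives $f_1,\dots,f_d$ are *$\gamma$-independent* if there are levels $r_1,\dots,r_d$ such that, for every $\tau\in\{\pm1\}^d$, some outcome $z_\tau$ satisfies
$$\tau_j\,(f_j(z_\tau)-r_j)\ge\gamma/2\qquad\text{for all }j.$$
Let $d_\gamma$ be the supremum of such $d$. For a yes/no family, meaning one with values in $\{0,1\}$, it is the same number $d$ for all $\gamma\in(0,1]$. It counts how many objectives can be met or violated in every combination. With independent uniform signs $\sigma_t$, define
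$$R_T=\frac1T\sup_{f_1,\dots,f_T\in\mathcal F}\mathbb E\sup_{z\in Z}\sum_{t=1}^T\sigma_tf_t(z).$$
Thus $d_\gamma$ and $R_T$ are the fat-shattering dimension and the Rademacher complexity of the *dual class* $\{f\mapsto f(z):z\in Z\}$.

**Notation.** Put $\omega=\sup_{f,z,z'}|f(z)-f(z')|\le1$. The *deviation* of agent $i$ from an outside observer is
$$Y_{i,f}=\mathbb E[f(z)\mid x_i,\Gamma]-\mathbb E[f(z)\mid\Gamma].$$
It satisfies $\mathbb E[Y_{i,f}\mid\Gamma]=0$. The letters $c,C$ denote positive universal constants that may change between uses. Appendix A states the published results we rely on. Proofs not given in the text are in Appendices B–E.

## 4 Lower Bounds

Our first bound applies to all protocols and all families.

**Proposition 1 (General Lower Bound).** *Suppose $\mathcal F$ contains $d\ge1$ objectives that are $\gamma$-independent. Let $\varepsilon\le\gamma/16$ and $\delta\le1/4$.*

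*(a) For every $N\ge2$, some common-prior society of $N$ agents needs $\Omega(d\min\{N,\gamma^2/\varepsilon^2\})$ bits to achieve (1).*

*(b) $\mathrm{Cost}(\mathcal F,\varepsilon,\delta)=\Omega(d\gamma^2/(\delta\varepsilon^2))$.*

*(c) For every $T\ge1$, $\Delta_T(\mathcal F,0)\ge\frac{\gamma}{112}\min\{1,\sqrt{d/T}\}$.*

In the hard society, each independent objective is decided by a close election. An agent whose vote is still private disagrees with an agent who holds no vote.

For scheduled protocols we can use all scales $\gamma$ at once.

**Proposition 2 (Scheduled Protocol and Prior Distance Lower Bounds).** *For every $\mathcal F$ and $T\ge1$, we have $\Delta^{\rm sch}_T(\mathcal F,0)\ge R_T/6$ and $\Delta_T(\mathcal F,\nu)\ge\omega\nu$.*

## 5 Convergence of Agreement on a Family

These two obstacles are the only ones.

**Theorem 1 (Rate of Agreement).** *For every family $\mathcal F$, every $T\ge1$ and every $0\le\nu<1$,*
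$$\max\{R_T/6,\ \omega\nu\}\ \le\ \Delta^{\rm sch}_T(\mathcal F,\nu)\ \le\ 4R_T+2\omega\nu.$$
*The same bounds hold for $\Delta_T(\mathcal F,\nu)$ with $R_T/6$ replaced by $cR_T/\log^{3/2}(2/R_T)$, read as $0$ if $R_T=0$.*

The upper bound is attained by Algorithm 1, which is deterministic.

> **Algorithm 1: Discuss the Largest Disagreement**
>
> *Planning, using only $P$.* For $t=1,\dots,T$:
>
> 1. Consider the deviations after steps $1,\dots,t-1$. Choose $(i_t,f_t)$ to maximize $\mathbb E|Y_{i,f}|$, averaged over all transcripts, and call the maximum $e_t$.
> 2. Define step $t$: agent $i_t$ broadcasts $b_t=\mathbf 1[Y_{i_t,f_t}>0]$.
>
> *Conversation.* Let $t^*$ minimize $e_t$. Run steps $1,\dots,t^*-1$.

If a supremum is not attained, here or later, we use a choice arbitrarily close to it. The analysis needs three lemmas.

**Lemma 1 (Message Lemma).** *Suppose agent $i$ sends a bit $b$ after transcript $\Gamma$, and put $\xi=b-\mathbb E[b\mid\Gamma]$. Then $\mathbb E[\xi f(z)\mid\Gamma]=\mathbb E[b\,Y_{i,f}\mid\Gamma]$ for every $f$.*

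*Proof.* The left side is the conditional covariance of $b$ and $f(z)$, so it equals $\mathbb E\big[b\,(f(z)-\mathbb E[f(z)\mid\Gamma])\mid\Gamma\big]$. Given $(x_i,\Gamma)$, the bit $b$ is independent of $z$. We may therefore replace the first $f(z)$ by $\mathbb E[f(z)\mid x_i,\Gamma]$. ∎

**Lemma 2 (Comparison Lemma).** *If $u_1,\dots,u_T$ are fixed bounded functions and $\xi_1,\dots,\xi_T\in[-1,1]$ are martingale differences, then*
$$\mathbb E\sup_z\sum_t\xi_tu_t(z)\le\mathbb E\sup_z\sum_t\sigma_tu_t(z).$$

*Proof.* If $g$ is convex and $\xi\in[-1,1]$ has mean zero, then $\mathbb Eg(\xi)\le(g(1)+g(-1))/2$. Apply this conditionally on the past to replace $\xi_T$ by an independent sign $\sigma_T$. The average over $\sigma_T$ is convex in the remaining coefficients, so we can continue with $\xi_{T-1},\dots,\xi_1$. ∎

**Lemma 3 (Change of Prior).** *In every protocol, $\mathbb E\big|E^i_f-\mathbb E[f(z)\mid x_i,\Gamma]\big|\le\omega\nu$.*

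*Proof.* Extend $P$ and $P^i$ to pairs $w$ consisting of a state and a transcript. This preserves their $L^1$ distance. Let $B$ be a cell of the partition generated by $(x_i,\Gamma)$, and let $y$ be the value of $E^i_f$ on $B$. Then
$$P(B)\,\big(\mathbb E[f\mid B]-y\big)=\sum_{w\in B}\big(P(w)-P^i(w)\big)\big(f(w)-y\big).$$
Take absolute values, use $|f(w)-y|\le\omega$, and sum over $B$. ∎

*Proof of Theorem 1.* Let $\xi_t$ be $b_t$ minus its conditional mean given the earlier bits. Deviations have mean zero, so Lemma 1 gives
$$e_t=2\,\mathbb E[b_tY_{i_t,f_t}]=2\,\mathbb E[\xi_tf_t(z)].$$
The objectives $f_t$ were fixed during planning. By Lemma 2,
$$\sum_{t=1}^Te_t=2\,\mathbb E\sum_t\xi_tf_t(z)\ \le\ 2\,\mathbb E\sup_{z'}\sum_t\xi_tf_t(z')\ \le\ 2TR_T.\tag{2}$$
Hence $e_{t^*}\le2R_T$. By the greedy choice, $\mathbb E|Y_{i,f}|\le2R_T$ for *all* $i$ and $f$ when the conversation stops. The triangle inequality and Lemma 3 give the upper bound.

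The scheduled lower bound is Proposition 2. Appendix B.3 derives the bound for arbitrary protocols from Proposition 1(c). ∎

**Corollary 1 (Agreement Is Learnability).** *The following are equivalent.*

1. *$\mathrm{Cost}(\mathcal F,\varepsilon,\delta)<\infty$ for all $\varepsilon,\delta>0$.*
2. *The same holds when only two-agent societies are considered.*
3. *$d_\gamma<\infty$ for all $\gamma>0$.*
4. *$\mathcal F$ is agnostically PAC learnable.*

The two problems are solvable for the same families, but their costs can differ greatly. Learning Lipschitz functions of $n$ variables takes exponentially many samples, while agreeing on them takes linearly many bits (Table 2).

| Family | Bits for mean disagreement $\varepsilon$ |
|---|---|
| $M$ nonconstant yes/no objectives on separate tasks | $\Theta(M/\varepsilon^2)$ |
| All objectives on $D\ge2$ outcomes | $\Theta(\log D/\varepsilon^2)$ |
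| All 1-Lipschitz objectives on $([0,1]^n,\ell_\infty)$ | $\Theta(n/\varepsilon^2)$ |
| All linear rewards $(1+\langle w,z\rangle)/2$, with $w,z$ in a Euclidean unit ball of any dimension | $\Theta(1/\varepsilon^2)$ |

*Table 2: Worst-case costs over common-prior societies, for small $\varepsilon$. See Appendix B.4.*

### 5.1 Tight Bounds for Yes/No Objectives

For yes/no families, Theorem 1 and Markov's inequality give $O(d/(\delta\varepsilon)^2)$ bits. A different protocol attains the optimal dependence on all three parameters.

**Theorem 2 (Optimal Cost).** *For every yes/no family with $1\le d<\infty$, every $\varepsilon\le1/16$ and every $\delta\le1/4$,*
$$\mathrm{Cost}(\mathcal F,\varepsilon,\delta)=\Theta\!\left(\frac{d}{\delta\varepsilon^2}\right),$$
*with universal constants. The upper bound also holds for societies with $\nu\le\varepsilon\delta/16$.*

The protocol asks an agent about an objective only on transcripts where she is likely enough to object. Skipping questions makes the discussion adaptive, and adaptivity can fit random signs better than $R_T$ allows. Appendix C shows that the resulting loss is logarithmic in how rarely a question is asked, while the gain from asking only likely objectors is polynomial.

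**Remark 1.** Any $M$ objectives with values in $[0,1]$ reduce to $M$ yes/no objectives. Replace $z$ by a random vector in $\{0,1\}^M$ with conditional means $f_j(z)$, which changes no belief. So $O(M/(\delta\varepsilon^2))$ bits suffice under a common prior, or $O(NM/(\delta\varepsilon^2))$ if each bit is charged once per listener.

It follows that the $N^2$ factor in the bound $\Omega(MN^2\log(1/\varepsilon))$ of Nayebi (2025, Proposition 1) cannot hold for $[0,1]$-valued objectives as $N$ grows with $\varepsilon,\delta$ fixed. The objective in that proof has a range of length about $N/2$, and the proof adds costs over pairs of agents although one message can serve many pairs. The linear dependence on $M$ for separate tasks is correct, since there $d=M$.

### 5.2 Objectives Chosen After the Conversation

Criterion (1) protects any objective fixed in advance. One form of reward hacking is to read the conversation first and then look for an objective that it left unsettled. To model this, define the *audited disagreement*
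$$\mathbb E\ \sup_{i,k,f}\ \mathbb E\big[\,|E^i_f-E^k_f|\ \big|\ \Gamma\big].$$
Let $A_T(\mathcal F)$ be its best value at cost at most $T$, in the worst case over common-prior societies. Let $R^{\rm seq}_T$ be the *sequential* Rademacher complexity of the dual class. It is defined like $R_T$, except that $f_t$ may depend on $\sigma_1,\dots,\sigma_{t-1}$.

**Theorem 3 (Audited Agreement Is Online Learnability).** *For every family, $A_T(\mathcal F)\le4R^{\rm seq}_T$. Moreover, $A_T(\mathcal F)\to0$ if and only if $\mathcal F$ is online learnable. If it is not, then two-agent societies already keep $A_T(\mathcal F)$ above a positive constant for all $T$.*

Linear rewards have $R^{\rm seq}_T\le1/(2\sqrt T)$, so $O(1/\varepsilon^2)$ bits withstand an audit in any dimension. Thresholds $\mathbf 1[z\le\theta]$ on $[0,1]$ behave differently. They have $d=1$ and are cheap under (1), yet the proof gives $A_T\ge1/16$ for every $T$.

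Finally, an adversary might also see the private signals. Then all agents must agree on all objectives at once. For finite families, an entropy argument in the style of Hardt and Rothblum (2010) gives the following.

**Proposition 3 (Simultaneous Agreement).** *Let $M<\infty$, and let $e^h$ be the number of distinct vectors $(f(z))_{f\in\mathcal F}$. Every common-prior society has a protocol of cost $O\big((N+\log M)\,h/(\delta\varepsilon^2)\big)$ after which*
$$\Pr\Big(\max_{i,k,f}|E^i_f-E^k_f|>\varepsilon\Big)\le\delta.$$

Here $h\le\log D$, and the rounding in Remark 1 lets us replace $h$ by $M$. For yes/no families $h\le d\log(eM/d)$, so at fixed $d$ even this criterion has a cost polylogarithmic in $M$.

## 6 Discussion

Our results have three consequences for alignment.

1. **Count independent values.** A long list of objectives need not be expensive. What forces communication is the number of objectives that can vary independently. Expressing values through a shared representation can therefore reduce the cost without discarding any of them.
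2. **A short public conversation can serve a large group.** Under (1), the cost stays bounded as $N$ grows. Large deviations held by many agents must be correlated, so a few speakers can resolve them.
3. **The form of an objective matters for audits.** Linear scores can be agreed on robustly in any dimension. Sharp cutoffs on a single real number cannot, however long the conversation.

**Limitations and future work.**

1. **Small groups.** The matching lower bounds in $\varepsilon$ and $\delta$ use many agents. For two agents we determine which families admit agreement and, for yes/no families, the dependence on $d$. We do not determine their optimal dependence on $\varepsilon$ or $\delta$.
2. **Adaptive speaking orders.** For real-valued families and unscheduled protocols, Theorem 1 leaves a polylogarithmic gap.
3. **Beyond ideal Bayesians.** Our agents are honest and computationally unbounded, and their priors are close. We do not bound the time needed to plan a conversation. As in earlier work, agreement need not reveal everything the agents jointly know.

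## References

- Aaronson, S. 2005. The complexity of agreement. *STOC*.
- Alon, N.; Ben-David, S.; Cesa-Bianchi, N.; Haussler, D. 1997. Scale-sensitive dimensions, uniform convergence, and learnability. *J. ACM* 44.
- Alon, N.; Livni, R.; Malliaris, M.; Moran, S. 2019. Private PAC learning implies finite Littlestone dimension. *STOC*.
- Assouad, P. 1983. Densité et dimension. *Ann. Inst. Fourier* 33.
- Aumann, R. 1976. Agreeing to disagree. *Ann. Statist.* 4.
- Bartlett, P.; Long, P.; Williamson, R. 1996. Fat-shattering and the learnability of real-valued functions. *JCSS* 52.
- Bedaywi, M.; Emmons, S.; Haghtalab, N.; Russell, S. 2026. Computationally efficient collaborative communication via regularity-based coarsening. arXiv:2608.05327.
- Collina, N.; Goel, S.; Gupta, V.; Roth, A. 2025. Tractable agreement protocols. *STOC*.
- Dudley, R. 1967. The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *J. Funct. Anal.* 1.
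- Eldan, R. 2018. Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. *GAFA* 28.
- Haghtalab, N.; Roughgarden, T.; Shetty, A. 2021. Smoothed analysis with adaptive adversaries. *FOCS*.
- Hardt, M.; Rothblum, G. 2010. A multiplicative weights mechanism for privacy-preserving data analysis. *FOCS*.
- Haussler, D. 1995. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *JCTA* 69.
- Hodges, W. 1997. *A Shorter Model Theory*. Cambridge University Press.
- Jung, Y. H.; Kim, B.; Tewari, A. 2020. On the equivalence between online and private learnability beyond binary classification. *NeurIPS*.
- Kremer, I.; Nisan, N.; Ron, D. 1999. On randomized one-round communication complexity. *Comput. Complexity* 8.
- Malliaris, M.; Shelah, S. 2014. Regularity lemmas for stable graphs. *Trans. AMS* 366.
- Mendelson, S.; Vershynin, R. 2003. Entropy and the combinatorial dimension. *Invent. Math.* 152.
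- Montanari, A. 2008. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.* 19.
- Nayebi, A. 2025. Intrinsic barriers and practical pathways for human-AI alignment: An agreement-based complexity analysis. arXiv:2502.05934.
- Raghavendra, P.; Tan, N. 2012. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*.
- Rakhlin, A.; Sridharan, K.; Tewari, A. 2015. Online learning via sequential complexities. *JMLR* 16.

## A Preliminaries

For $V\subset\mathbb R^m$, let $\mathcal N(V,u)$ be the least number of Euclidean balls of radius $u$ that cover $V$. Logarithms are natural unless marked.

**(F1) Packing** (Haussler 1995). Let $V\subset\{0,1\}^m$ have VC dimension at most $d$, where $d\ge1$, and let $0<r\le m$. Then $V$ has a subset $V_0$ within Hamming distance $r$ of every point of $V$, with $\log|V_0|\le Cd\log(em/r)$. Also $\log|V|\le d\log(em/d)$ for $m\ge d$, by the Sauer–Shelah lemma.

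**(F2) Chaining** (Dudley 1967, in its standard truncated form). If $V$ lies in a ball of radius $\rho$, then for $0\le\alpha\le\rho$,
$$\mathbb E\sup_{v\in V}\langle\sigma,v\rangle\le C\Big(\alpha\sqrt m+\int_\alpha^\rho\sqrt{\log\mathcal N(V,u)}\,du\Big).$$

**(F3) Entropy** (Mendelson and Vershynin 2003). For $V=\{(f_t(z))_{t\le T}:z\in Z\}$ with $f_t\in\mathcal F$, and $0<u<1$, we have $\log\mathcal N(V,u\sqrt T)\le C\,d_{cu}\log(2/u)$.

**(F4) PAC learning** (Bartlett, Long and Williamson 1996; Alon et al. 1997). Under the usual measurability conventions, a $[0,1]$-valued class is agnostically PAC learnable with absolute loss if and only if its fat-shattering dimension is finite at every scale.

**(F5) Online learning** (Rakhlin, Sridharan and Tewari 2015). Consider a complete binary tree whose nodes $v$ carry points $y_v$ and levels $r_v$. A class *$\gamma$-shatters* the tree if, for every path, some member $g$ has $g(y_v)\ge r_v+\gamma/2$ at each right turn and $g(y_v)\le r_v-\gamma/2$ at each left turn. For a bounded class, the following are equivalent:

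- it is online learnable with absolute loss;
- its sequential Rademacher complexity tends to zero;
- for each $\gamma>0$, the trees it $\gamma$-shatters have bounded height.

We also use the rectangle property of protocols. The probability of a transcript given the signals is a product of one factor per agent. Hence independent signals remain independent given $\Gamma$, and the signal of an agent who does not speak in $\Gamma$ keeps its prior distribution.

## B Proofs of the Lower Bounds and Their Consequences

### B.1 Proof of Proposition 1

**Prescribing expectations.** Let $f_j,r_j,z_\tau$ witness $\gamma$-independence. For each $y\in[-1,1]^d$, some distribution on the outcomes $z_\tau$ has $\mathbb Ef_j(z)=r_j+\gamma y_j/2$ for all $j$. Otherwise a separating vector $w$ would satisfy
$$\sum_jw_j(f_j(z_\tau)-r_j)<\frac\gamma2\langle w,y\rangle\le\frac\gamma2\|w\|_1\qquad\text{for all }\tau,$$
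which fails when $\tau$ is the sign pattern of $w$.

**The elections.** Fix integers $L,m\ge1$ and $p\in(0,1]$ with $(m-1)p\le L^2/8$. Take independent votes $x_{aj}$, for $a\in[m]$ and $j\in[d]$. Each equals $+1$ or $-1$ with probability $p/2$ each, and is $0$ otherwise. Let $\phi$ clip its argument to $[-1,1]$. Given the votes, draw $z$ from the distribution above with $y_j=\phi(\sum_ax_{aj}/L)$.

Each vote will be held by one agent, and no agent will hold two votes with the same $j$. At least one agent holds nothing, so her beliefs are the observer's. It therefore suffices to find a large deviation.

Consider a vote $x=x_{aj}$, and put $S=\sum_{a'\ne a}x_{a'j}$. Given $\Gamma$, the sum $S$ is independent of the signal of the holder of $x$. Her belief about $f_j$ is thus $g(x)$, where
$$g(u)=r_j+\tfrac\gamma2\,\mathbb E\big[\phi((S+u)/L)\mid\Gamma\big].$$
Her deviation is $g(x)-\mathbb E[g(x)\mid\Gamma]$.

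Call $\Gamma$ *close* if $\Pr(|S|\le L-1\mid\Gamma)\ge1/2$. Chebyshev's inequality gives $\Pr(|S|\ge L)\le1/8$, so $\Gamma$ is close with probability at least $3/4$. For close $\Gamma$,
$$g(1)-g(0)\ge\frac{\gamma}{4L},\qquad g(0)-g(-1)\ge\frac\gamma{4L}.\tag{3}$$

**Part (a).** Take $p=1$, $L=\lfloor\gamma/(16\varepsilon)\rfloor$ and $m=\min\{N-1,\lfloor L^2/8\rfloor+1\}$. Agent $a$ holds $x_{a1},\dots,x_{ad}$. Suppose the cost is at most $md/24$. The votes are independent, so their mutual informations with $\Gamma$ sum to at most the cost. Some vote $x$ therefore has $I(x;\Gamma)\le1/24$ bits.

The binary entropy satisfies $1-H(1/4)>1/6$. By Markov's inequality, $\Pr(x=1\mid\Gamma)\in[1/4,3/4]$ with probability at least $3/4$. With probability at least $1/2$, this holds and $\Gamma$ is close. By (3), the deviation then has magnitude at least $\frac14\cdot\frac{\gamma}{2L}\ge2\varepsilon$, contradicting (1). The cost thus exceeds $md/24=\Omega(d\min\{N,\gamma^2/\varepsilon^2\})$.

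**Parts (b) and (c).** Take $m=\lfloor L^2/(8p)\rfloor+1$ and give each vote to a different agent. Suppose the cost is at most $dL^2/(32p)$, which is less than $md/4$. Then some voter speaks with probability at most $1/4$. With probability at least $1/2$, she is silent and $\Gamma$ is close.

On such transcripts her vote has its prior distribution. If it is nonzero, (3) shows that her deviation has magnitude at least $(1-p/2)\gamma/(4L)\ge\gamma/(8L)$. Hence
$$\Pr\big(|\text{deviation}|\ge\gamma/(8L)\big)\ge p/2.\tag{4}$$

For (b), take $p=4\delta$ and $L=\lfloor\gamma/(16\varepsilon)\rfloor$. Then (4) contradicts (1), so the cost exceeds $dL^2/(128\delta)$.

For (c), take $p=1$ and $L=\lceil\sqrt{32T/d}\,\rceil\le7\max\{1,\sqrt{T/d}\}$. Then (4) gives mean disagreement at least $\gamma/(16L)$. ∎

### B.2 Proof of Proposition 2

Choose $f_1,\dots,f_T$ attaining $R_T$, and list each three times as $g_1,\dots,g_{3T}$. Agent $a\in[3T]$ holds an independent uniform sign $\sigma_a$, and one further agent holds nothing. The outcome $z$ maximizes $\sum_a\sigma_ag_a(z)$. Put $c_a=\mathbb E[\sigma_ag_a(z)]$.

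Given the majority of three uniform signs, their sum has conditional mean $3/2$ times that majority. Jensen's inequality therefore gives $\sum_ac_a\ge\frac32TR_T$. On the other hand, $\sum_{a\in J}c_a\le TR_T$ for every set $J$ of $T$ agents, by the definition of $R_T$.

Fix the public coins of a scheduled protocol. Let $J\subset[3T]$ have size $T$ and contain every sign-holder on the schedule. For $a\notin J$, the sign $\sigma_a$ is independent of $\Gamma$, so
$$\mathbb E|Y_{a,g_a}|\ge\mathbb E[\sigma_aY_{a,g_a}]=c_a.$$
Thus $\sum_a\mathbb E|Y_{a,g_a}|\ge TR_T/2$, and this survives averaging over the coins. One of the $3T$ terms is at least $R_T/6$.

For the second claim, take two agents without signals and let $P$ be uniform on $\{z',z''\}$. Their priors give $z'$ probabilities $(1+\nu)/2$ and $(1-\nu)/2$. Messages carry no information, so their beliefs about $f$ always differ by $\nu|f(z')-f(z'')|$. Take the supremum over $f,z',z''$. ∎

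### B.3 The Lower Bound of Theorem 1 for Arbitrary Protocols

Put $\kappa=\sup_\gamma\gamma\min\{1,\sqrt{d_\gamma/T}\}\le1$. Proposition 1(c) gives $\Delta_T(\mathcal F,0)\ge\kappa/112$. If $\kappa=0$, every objective is constant and $R_T=0$. Otherwise $d_\gamma\le T\kappa^2/\gamma^2$ for all $\gamma>\kappa$.

Let $\alpha=\min\{1,2\kappa/c\}$, with $c$ from (F3). By (F2) and (F3),
$$R_T\le C\Big(\alpha+\int_\alpha^1\frac\kappa u\sqrt{\log(2/u)}\,du\Big)\le C\kappa\log^{3/2}(2/\kappa).\tag{5}$$
In particular $R_T\le C\sqrt\kappa$, so $\log(2/\kappa)\le C\log(2/R_T)$. Substituting into (5) gives $\kappa\ge cR_T/\log^{3/2}(2/R_T)$. ∎

### B.4 Proof of Corollary 1 and Table 2

Clearly 1 implies 2, and Proposition 1(a) shows that 2 implies 3. Under 3, $\kappa\to0$ as $T\to\infty$, so $R_T\to0$ by (5). Choosing $T$ with $4R_T<\varepsilon\delta$ gives 1, by Theorem 1 and Markov's inequality.

For the equivalence of 3 and 4 we use the duality argument of Assouad (1983). If $d_\gamma=\infty$, the pigeonhole principle gives arbitrarily large $\gamma$-independent sets whose levels lie within $\gamma/4$ of one number $r$. Every finite sign matrix then occurs as the sign pattern of a matrix $(f_j(z_i)-r)$ with entries of magnitude at least $\gamma/4$. This property is invariant under transposition, so $\mathcal F$ has infinite fat-shattering dimension at some scale. The converse is symmetric. Now apply (F4). ∎

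The lower bounds in Table 2 follow from Proposition 1(c), since the four families have $d_1$ at least $M$, $\lfloor\log_2D\rfloor$, $n$ and $1$. For the first three, the dual class has sup-norm covering numbers at most $2^M$, $D$ and $\lceil1/u\rceil^n$ at scale $u$. Then (F2) bounds $R_T$ by a constant times $\sqrt{M/T}$, $\sqrt{\log D/T}$ and $\sqrt{n/T}$. For linear rewards,
$$\mathbb E\sup_z\sum_t\sigma_t\frac{1+\langle w_t,z\rangle}2=\frac12\,\mathbb E\Big\|\sum_t\sigma_tw_t\Big\|\le\frac{\sqrt T}2,$$
even if $w_t$ depends on earlier signs.

## C Proof of Theorem 2

The lower bound is Proposition 1(b). The upper bound uses two lemmas.

### C.1 Selective Sums and Restarts

**Lemma 4 (Selective Sums).** *Let $V\subset\{0,1\}^m$ have VC dimension at most $d$, where $d\ge1$, and let $0<\lambda\le1$. Let $(\mathcal G_t)$ be a filtration. Suppose $a_t\in\{0,1\}$ is $\mathcal G_{t-1}$-measurable, and $\sigma_t$ is a $\mathcal G_t$-measurable uniform sign independent of $\mathcal G_{t-1}$. Then*
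$$\mathbb E\max_{v\in V}\sum_{t=1}^ma_t(\sigma_tv_t-\lambda)\le\frac{Cd}\lambda\log\Big(e+\frac{\lambda^2m}d\Big).$$

*Proof.* Assume $m\ge1$. Put $r=\min\{m,d/\lambda^2\}$ and $\Lambda=\log(em/r)$, so that $1\le\Lambda\le2\log(e+\lambda^2m/d)$. Take $V_0$ from (F1).

For each $v\in V_0$, the process $\exp\big(2\lambda\sum_{t'\le t}a_{t'}(\sigma_{t'}v_{t'}-\lambda)\big)$ is a supermartingale, because $\cosh(2\lambda)\le e^{2\lambda^2}$. Summing over $V_0$ and applying Jensen's inequality gives
$$\mathbb E\max_{v\in V_0}\sum_ta_t(\sigma_tv_t-\lambda)\le\frac{\log|V_0|}{2\lambda}\le\frac{Cd\Lambda}\lambda.$$

Let $W$ consist of the differences between each $v\in V$ and a nearest point of $V_0$. These vectors have norm at most $\sqrt r$. Since $W\subset V-V$, (F1) gives
$$\log\mathcal N(W,u)\le2\log\mathcal N(V,u/2)\le Cd\log(4em/u^2).$$
The products $a_t\sigma_t$ are martingale differences in $[-1,1]$. By Lemma 2 and (F2),
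$$\mathbb E\max_{w\in W}\sum_ta_t\sigma_tw_t\le C\int_0^{\sqrt r}\sqrt{d\log(4em/u^2)}\,du\le C\sqrt{dr\Lambda}\le\frac{Cd\Lambda}\lambda.$$
Adding the two bounds proves the lemma. ∎

**Lemma 5 (Restarts).** *Fix $N$ and a collection of bad events, each determined by the final deviations. Suppose that, for every common prior and every $\delta\in(0,1)$, some protocol sends at most $K/\delta$ bits in expectation and gives each bad event probability at most $\delta$. Then some protocol has cost at most $8K/\delta$ and gives each bad event probability at most $2\delta$.*

*Proof.* In phase $j=0,1,\dots$, treat the distribution of the state given the transcript as the common prior, and put $\delta_j=2^j\delta$. If $\delta_j\ge1$, stop. Otherwise run the assumed protocol for $\delta_j$, with a budget of $4K/\delta_j$ bits. Stop if it finishes within the budget, and otherwise begin the next phase.

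The budgets sum to at most $8K/\delta$. By Markov's inequality, phase $j$ is reached with probability at most $4^{-j}$. A completed phase produces the same deviations as its untruncated protocol. Each bad event therefore has probability at most $\sum_j4^{-j}\delta_j=2\delta$. ∎

### C.2 The Protocol

Assume a common prior. We construct a protocol that sends $O(d/(\delta\varepsilon^2))$ bits in expectation and achieves
$$\Pr(sY_{i,f}>\varepsilon)\le\delta\qquad\text{for all }i,\ f\text{ and }s\in\{\pm1\}.\tag{6}$$

Start with the empty protocol. While (6) fails for some $(i,f,s)$, append a step as follows. Put $p(\Gamma)=\Pr(sY_{i,f}>\varepsilon\mid\Gamma)$ and $\theta_\ell=2^{\ell-1}\delta$. There is a *level* $\ell\ge0$ with
$$\Pr(p(\Gamma)\ge\theta_\ell)\ge4^{-\ell}/2.\tag{7}$$
Indeed, otherwise $\mathbb Ep\le\theta_0+\sum_{\ell\ge0}(\theta_{\ell+1}-\theta_\ell)4^{-\ell}/2=\delta$. Fix such a level, and define the step.

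- If $p(\Gamma)<\theta_\ell$, nobody speaks. Set $a=b=0$.
- Otherwise set $a=1$, and agent $i$ sends a bit $b$. If $sY_{i,f}>\varepsilon$, she sends $1$ with probability $\theta_\ell/p(\Gamma)$. In all other cases she sends $0$.

Thus $\mathbb E[b\mid\Gamma]=\theta_\ell a$. The tuple $(i,f,s,\ell)$ is fixed for the step and does not depend on the realized transcript.

### C.3 Cost Analysis

Consider the protocol after any finite number of steps. Fix a level $\ell$ that has been used, write $\theta=\theta_\ell$, and number the steps of that level $t=1,\dots,n$. Let $Q=\sum_t\mathbb Ea_t$ be the expected number of bits they send. By (7),
$$n\le2\cdot4^\ell Q.\tag{8}$$
Put $\xi_t=b_t-\theta a_t$. Lemma 1 gives $\mathbb E[s_t\xi_tf_t(z)]\ge\varepsilon\,\mathbb Eb_t=\varepsilon\theta\,\mathbb Ea_t$. Therefore
$$\varepsilon\theta Q\le\mathbb E\sup_{z'}\sum_ts_t\xi_tf_t(z').\tag{9}$$

**Replacing messages by sparse signs.** Put $q=2\theta(1-\theta)$. Using auxiliary randomness independent of the conversation, define $\beta_t\in\{0,1\}$ and $\sigma_t\in\{\pm1\}$ as follows.

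- If $a_t=1$, then with probability $|\xi_t|$ set $\beta_t=1$ and $\sigma_t=\operatorname{sign}(s_t\xi_t)$. With the remaining probability set $\beta_t=0$ and draw $\sigma_t$ uniformly.
- If $a_t=0$, independently draw $\beta_t$ with mean $q$ and $\sigma_t$ uniformly.

Given the whole transcript, $a_t\beta_t\sigma_t$ has mean $s_t\xi_t$. By Jensen's inequality, (9) remains true with $a_t\beta_t\sigma_t$ in place of $s_t\xi_t$.

Let $\mathcal G_{t-1}$ be generated by the transcript before step $t$ and the earlier auxiliary randomness, and let $\mathcal G_n$ contain the whole transcript and all auxiliary randomness. When $a_t=1$, each of the events $\{\beta_t=1,\sigma_t=1\}$ and $\{\beta_t=1,\sigma_t=-1\}$ has conditional probability $\theta(1-\theta)$. So in both cases $\beta_t$ has mean $q$, the sign $\sigma_t$ is uniform, and $\beta_t,\sigma_t,\mathcal G_{t-1}$ are mutually independent.

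In particular $\mathbb E\sum_ta_t\beta_t=qQ\le2\theta Q$. Subtracting $\varepsilon/4$ times this quantity gives
$$\frac{\varepsilon\theta Q}2\le\mathbb E\sup_{z'}\sum_{t:\,\beta_t=1}a_t\Big(\sigma_tf_t(z')-\frac\varepsilon4\Big).\tag{10}$$

**Applying Lemma 4.** The vector $(\beta_{t+1},\dots,\beta_n)$ is independent of $\mathcal G_t$. Hence, after conditioning on all of $\beta$, each $\sigma_t$ is still uniform and independent of $\mathcal G_{t-1}$. Apply Lemma 4 to the $m=\sum_t\beta_t$ retained indices, with $\lambda=\varepsilon/4$. The vectors $(f_t(z'))_t$ form a class of VC dimension at most $d$.

By (8), $\mathbb Em=qn\le4^{\ell+1}\theta Q$. Write $U=\varepsilon^2\theta Q/d$. Then (10) and concavity of the logarithm give
$$U\le C\log(e+4^{\ell+1}U)\le C(\ell+1)+C\log(e+U).$$
It follows that $U\le C(\ell+1)$, that is,
$$Q\le C\,\frac{\ell+1}{2^\ell}\cdot\frac d{\delta\varepsilon^2}.\tag{11}$$

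By (8) and (11), each level is used a bounded number of times. Only finitely many levels satisfy $\theta_\ell\le1$, so the construction terminates and (6) holds. Summing (11) over $\ell$ bounds the expected number of bits by $Cd/(\delta\varepsilon^2)$.

**Conclusion.** Apply Lemma 5 with parameters $\varepsilon/2$ and $\delta/8$. At cost $O(d/(\delta\varepsilon^2))$, every event $\{sY_{i,f}>\varepsilon/2\}$ then has probability at most $\delta/4$. The event $|E^i_f-E^k_f|>\varepsilon$ implies one of four such events, which proves (1).

If $\nu\le\varepsilon\delta/16$, run the protocol that achieves $\langle\varepsilon/2,\delta/2\rangle$-agreement under $P$. By Lemma 3 and Markov's inequality, using $P^i$ changes agent $i$'s belief by more than $\varepsilon/4$ with probability at most $\delta/4$. So (1) holds again. ∎

## D Proof of Theorem 3

**Upper bound.** Modify Algorithm 1 so that, on each transcript, $(i_t,f_t)$ maximizes $\mathbb E[|Y_{i,f}|\mid\Gamma]$. Let $e_t$ be the expectation of this maximum. Lemma 1 holds conditionally, so as in (2),
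$$\sum_te_t\le2\,\mathbb E\sup_{z'}\sum_t\xi_tf_t(z').$$

For bounded $u:Z\to\mathbb R$, define
$$\Phi_T(u)=\sup_zu(z),\qquad\Phi_{t-1}(u)=\sup_{f\in\mathcal F}\frac{\Phi_t(u+f)+\Phi_t(u-f)}2.$$
Each $\Phi_t$ is convex, and $\Phi_0(0)=TR^{\rm seq}_T$. The convexity step of Lemma 2 shows that $\Phi_t(\sum_{t'\le t}\xi_{t'}f_{t'})$ is a supermartingale. Hence $\sum_te_t\le2TR^{\rm seq}_T$. Stopping just before the step with the smallest $e_t$ gives $A_T\le4R^{\rm seq}_T$.

**Trees and ladders.** A *ladder* of length $n$ and gap $\eta$ consists of $z_1,\dots,z_n$, $f_1,\dots,f_n$ and a number $r$ such that
$$f_j(z_i)\ge r+\eta\ \text{ for }i\le j,\qquad f_j(z_i)\le r\ \text{ for }i>j.$$
We claim that the dual class shatters arbitrarily high trees at some fixed scale if and only if there are arbitrarily long ladders of some fixed gap. This is a real-valued form of the argument in Hodges (1997).

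Binary search turns a ladder into a shattered tree. For the converse we use a coloring fact: if the nodes of a tree of height $H$ are colored, the largest heights of monochromatic subtrees, one for each color, sum to at least $H$. Here a subtree is a complete binary tree embedded so as to preserve left and right descendants. The fact follows by induction, since for the color of the root the largest height exceeds that in at least one of the two child trees.

Start with a high $\gamma$-shattered tree. Coloring by rounded levels gives a high subtree whose levels lie within $\gamma/4$ of one number $r$. It is shattered with margin $\gamma/4$ on each side of $r$. Maintain such a tree together with a set $Z'$ of outcomes that shatters it, and repeat the following.

1. Pick $z\in Z'$. Pass to a subtree of at least half the height on which either all node objectives satisfy $f_v(z)\ge r$ (type $+$), or all satisfy $f_v(z)<r$ (type $-$).
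2. Record $(z,f)$, where $f$ labels the root of that subtree.
3. For type $+$, move to the left child and keep only outcomes with $f\le r-\gamma/4$. For type $-$, move to the right child and keep only outcomes with $f\ge r+\gamma/4$.

The number of recorded pairs grows without bound with the initial height. The pairs of type $+$ form a ladder of gap $\gamma/4$. So do those of type $-$, after reversing their order and shifting the index of the objectives by one. This proves the claim.

Transposing a ladder and reversing both orders gives a ladder with the roles of outcomes and objectives exchanged. By the claim and (F5), $\mathcal F$ is therefore online learnable exactly when its dual class is. In that case $R^{\rm seq}_T\to0$, so $A_T\to0$. Otherwise there are arbitrarily long ladders of some gap $\eta>0$.

**Lower bound.** Take such a ladder of length $n=2^{T+2}$. Alice observes a uniform index $I\in[n]$, the outcome is $z_I$, and Bob observes nothing. For each value of the public coins there are at most $2^T$ transcripts, so
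$$\mathbb E\max_i\Pr(I=i\mid\Gamma)\le2^T/n=1/4.$$
With probability at least $1/2$, no index has posterior probability above $1/2$. On those transcripts, some $j$ has $\Pr(I\le j\mid\Gamma)\in[1/4,3/4]$.

Alice knows $f_j(z)$. Bob's belief is at distance at least $\eta/2$ from one of the sets $(-\infty,r]$ and $[r+\eta,\infty)$, and each contains Alice's belief with conditional probability at least $1/4$. Their conditional mean disagreement on $f_j$ is thus at least $\eta/8$. Hence $A_T\ge\eta/16$ for every $T$. ∎

## E Proof of Proposition 3

Say that agent $i$ *objects* if $sY_{i,f}>\varepsilon/2$ for some $f\in\mathcal F$ and $s\in\{\pm1\}$. While some agent objects with conditional probability greater than $\delta/N$ given the transcript, question that agent. She replies $0$ if she does not object. Otherwise she replies $1$ and names the first such pair $(f,s)$, using $\lceil\log_22M\rceil$ further bits.

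Let $X=(f(z))_{f\in\mathcal F}$, whose entropy is at most $h$ nats. An objection $(f,s)$ moves the observer's expectation of $f$ by more than $\varepsilon/2$. It therefore moves the observer's distribution of $X$ by more than $\varepsilon/2$ in total variation, and by at least $\varepsilon^2/2$ in relative entropy, by Pinsker's inequality.

By the chain rule for mutual information, the expected number of objections is at most $2h/\varepsilon^2$. Each question produces an objection with conditional probability greater than $\delta/N$. The protocol thus terminates, and its expected number of bits is at most
$$\frac{2h}{\varepsilon^2}\Big(\frac N\delta+\lceil\log_22M\rceil\Big)=O\Big(\frac{(N+\log M)\,h}{\delta\varepsilon^2}\Big).$$

At termination, the probability that any agent objects is at most $\delta$. If nobody objects, all pairs agree within $\varepsilon$ on all objectives. Lemma 5, applied to this single bad event with $\delta/2$ in place of $\delta$, gives the stated cost. ∎
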